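# Reduction to the Isotropy from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a group $G$ act on a set $X$ and act transitively on a set $M$, with isotropy subgroup $H$. The Generalized Reduction to the Isotropy of García-Castellanos et al. (2026) states that canonicalization matches the $H$-invariants on $X$ bijectively with the $G$-invariants on $X\times M$. We derive the whole theorem from one identity, which takes one line to verify. The orbit equivalence $(X\times M)/G\cong X/H$, on which the original proof rests, is a by-product. The correspondence between invariants is proved without cosets, orbit spaces or inverses, so the same proof also covers monoids acting by surjections.

## 1 Introduction

Models in geometric learning often take two inputs of different kinds, such as a coordinate $x\in X$ and a latent pose $p\in M$, and must be unaffected when a group moves both at once. If the pose space is homogeneous, there is a natural recipe: move $p$ to a reference pose, carry $x$ along, and apply a function that respects the remaining symmetry. García-Castellanos et al. (2026, Theorem 2.2) show that this recipe produces every invariant exactly once, and use it to design Equivariant Neural Fields.

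Their proof constructs mutually inverse maps between two orbit spaces and then refers to Hayes (2022) for the passage to functions. Shorter routes exist, because the correspondence is a form of Frobenius reciprocity. The shortest written proof we know is that of Cornish (2024, Theorem 1), and there are also folklore arguments using a cocycle or a slice. Each of these either passes through a quotient or checks invariance and independence of choices separately. Appendix A gives the comparison.

In this note, we avoid both steps by evaluating the canonicalized function at a *translate of the reference pose*. The resulting identity determines the function, and the assertions of the theorem can be read off from it. The ingredients are classical, and the contribution is the economy of the argument.

## 2 Main Result

This section contains the complete proof. It uses only the definitions recalled in Appendix B.

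**Problem Formulation.** Consider a group $G$ acting on sets $X$ and $M$, transitively on the latter, and diagonally on $X\times M$. Choose $p_0\in M$ and put $H:=\mathrm{Stab}_G(p_0)$. A *canonicalization map* is any $\rho:M\to G$ with $\rho(p)\cdot p=p_0$ for all $p$. It defines

$$T:X\times M\to X,\qquad T(x,p):=\rho(p)\cdot x .$$

Functions take values in an arbitrary set $Y$. We assume no topology, no freeness, and no normalization of $\rho(p_0)$.

**Approach Overview.** We characterize $f_H\circ T$ by an equation that does not mention $\rho$ and whose right-hand side does not involve the group element. The first feature gives independence of $\rho$, and the second gives invariance.

### 2.1 The Transport Identity

**Lemma 2.1 (Transport Identity).** *If $f_H:X\to Y$ is $H$-invariant, then $f_H\circ T$ is the unique function $F:X\times M\to Y$ such that*

$$F\bigl(g\cdot(x,p_0)\bigr)=f_H(x)\qquad\text{for all } g\in G,\ x\in X. \tag{$\star$}$$

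*Proof.* The element $\rho(g\cdot p_0)\,g$ fixes $p_0$, so it lies in $H$, and

$$f_H\bigl(T(g\cdot x,\,g\cdot p_0)\bigr)=f_H\bigl(\rho(g\cdot p_0)\,g\cdot x\bigr)=f_H(x).$$

The solution is unique because every point $(y,p)$ has the form $g\cdot(x,p_0)$: pick $g$ with $g\cdot p_0=p$, and then $x$ with $g\cdot x=y$. ∎

> **Intuition of the transport identity.** Leave the reference pose along $g$ and return along $\rho$. The round trip belongs to $H$, so $f_H$ detects neither the way out nor the way back.

### 2.2 Generalized Reduction to the Isotropy

Write $G_{p,p_0}:=\{g\in G\mid g\cdot p=p_0\}$. Let $\pi_G$ and $\pi_H$ be the projections onto $(X\times M)/G$ and $X/H$, and let $\tilde f_H$ be the function that an $H$-invariant $f_H$ induces on $X/H$. The following statement contains both Theorem 2.2 and Lemma 2.1 of García-Castellanos et al. (2026).

**Theorem 2.1 (Generalized Reduction to the Isotropy).**

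**(a)** *If $f_H:X\to Y$ is $H$-invariant, then $f_G:=f_H\circ T$ is $G$-invariant.*

**(b)** *All canonicalization maps give the same $f_G$.*

**(c)** *Each $G$-invariant $F:X\times M\to Y$ equals $f_H\circ T$ for exactly one $H$-invariant $f_H$.*

**(d)** *The rule $\Phi(G\cdot(x,p))=G_{p,p_0}\cdot x$ defines a bijection, and the diagram below, whose top row is $f_G$, commutes.*

$$
\begin{array}{ccccc}
X\times M & \xrightarrow{\quad T\quad} & X & \xrightarrow{\quad f_H\quad} & Y\\[2pt]
{\scriptstyle\pi_G}\big\downarrow & & {\scriptstyle\pi_H}\big\downarrow & & \big\Vert\\[2pt]
(X\times M)/G & \xrightarrow{\quad\Phi\quad} & X/H & \xrightarrow{\quad\tilde f_H\quad} & Y
\end{array}
$$

*Proof.* **(a)** Write a point as $g\cdot(x,p_0)$. Its image under $k\in G$ is $kg\cdot(x,p_0)$, and $(\star)$ gives the value $f_H(x)$ at both.

**(b)** Equation $(\star)$ determines $f_G$ and does not mention $\rho$.

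**(c)** Taking $g=e$ in $(\star)$ forces $f_H=F(\,\cdot\,,p_0)$. With this choice, $(\star)$ holds because $F$ is invariant. Its instances $g\in H$ say that $f_H$ is $H$-invariant, so $F=f_H\circ T$ by Lemma 2.1.

**(d)** By (a) applied to $\pi_H$, the map $\pi_H\circ T$ is constant on $G$-orbits. It therefore equals $\Phi\circ\pi_G$ for a unique map $\Phi$. This is the left square, and the right square is the definition of $\tilde f_H$.

Every $G$-orbit has the form $G\cdot(x,p_0)$, and $(\star)$ says that $\Phi$ sends it to $H\cdot x$. Hence $\Phi$ is onto. It is one-to-one because $G\cdot(h\cdot x,p_0)=G\cdot(x,p_0)$ for $h\in H$.

Finally, $g\cdot p=p_0$ holds exactly when $g\rho(p)^{-1}\in H$. Thus $G_{p,p_0}\cdot x=H\rho(p)\cdot x=\Phi(G\cdot(x,p))$, which is the stated rule. ∎

**Remark 2.1.** Equation $(\star)$ is a rearrangement of the classical formula $F(y,gH)=f_H(g^{-1}\cdot y)$. Cornish (2024) and Sannai et al. (2024) use versions of that formula as a *definition*, which must then be shown to be consistent. Here $f_H\circ T$ is already a function, so the formula only has to be verified. That single verification serves for all four parts.

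### 2.3 Properties of the Proof

The proofs of Lemma 2.1 and of (a)–(c) never invert a group element. They need only the solvability of $g\cdot p_0=p$ for $g$ and of $g\cdot x=y$ for $x$. Word for word, they therefore prove the following.

**Corollary 2.1 (Reduction without Inverses).** *Let $G$ be a monoid acting on $X$ and $M$, with every element mapping $X$ onto $X$. Suppose that $G\cdot p_0=M$ and that a canonicalization map exists. Then (a)–(c) hold for the submonoid $H=\{h\in G\mid h\cdot p_0=p_0\}$.*

This shows that the earlier constructions have been removed from the proof, and are not merely left implicit. Appendix C gives an action covered by Corollary 2.1 in which the inverses, the cocycle and the partition into orbits all fail to exist.

## 3 Use Case: Features for Equivariant Neural Fields

Universal approximation by an Equivariant Neural Field calls for invariant features that separate orbits and are continuous, whereas $\rho$ may be discontinuous. Both requirements are met, by the following standard consequence of the reduction.

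**Corollary 3.1.** *If $f_H$ separates $H$-orbits, then $f_G$ separates $G$-orbits. If $G$ is a Lie group acting smoothly on manifolds $X$ and $M$, and $f_H:X\to\mathbb R^L$ is of class $C^r$ with $0\le r\le\infty$, then so is $f_G$, for every $\rho$.*

*Proof.* We have $f_G=\tilde f_H\circ\Phi\circ\pi_G$. Under the first hypothesis, both $\tilde f_H$ and $\Phi$ are injective, which gives separation.

For a smooth transitive action, $g\mapsto g\cdot p_0$ is a surjective submersion, and so has a smooth local section $s$ near each point of $M$ (Lee, 2013, Theorems 7.25 and 4.26). On the domain of $s$, equation $(\star)$ gives $f_G(y,p)=f_H(s(p)^{-1}\cdot y)$, which is of class $C^r$. ∎

## 4 Discussion and Future Work

The reduction to the isotropy rests on the single fact that $\rho(g\cdot p_0)\,g$ fixes $p_0$. Compared with the original proof, this removes the three double inclusions and the appeal to Hayes (2022). Compared with the best earlier arguments, which are already short, the gain is more modest: one computation replaces several, and it uses less of the group structure.

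Our treatment concerns invariants. For equivariant outputs, the usual lift $\rho(p)^{-1}\cdot f_H(\rho(p)\cdot x)$ contains an inverse in its very definition. We have not addressed what should replace it when the action on outputs is not invertible.

## Appendix A: Related Work

The correspondence in Theorem 2.1 is an instance of the adjunction between induction and restriction (May, 1996). In algebraic invariant theory it is known as the transfer principle (Grosshans, 1997). Its direct proofs follow four routes.

**Inverse maps on orbit spaces.** García-Castellanos et al. (2026) construct $\Phi$ and its inverse using three double inclusions, check both composites, and defer the statement about functions to Hayes (2022). Bekkers et al. (2024, Lemma 1) had obtained the orbit bijection for $X=M$.

**Definition on representatives.** This is the closest earlier work. Cornish (2024, Theorem 1 and Appendix C) treats the more general equivariant case for $M=G/H$. He defines the lift on coset representatives and gives three computations, for well-definedness, injectivity and surjectivity. To reach (a)–(c), one adds the identification $M\cong G/H$ and the routine checks that the lift and the restriction have the required symmetry. Sannai et al. (2024, Theorem 1) prove a curried version for maps between function spaces, and write out all five checks.

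**The cocycle argument (folklore).** Invariance follows from $\rho(g\cdot p)\,g\,\rho(p)^{-1}\in H$. Independence follows from a second membership, $\rho'(p)\rho(p)^{-1}\in H$. The converse uses a third computation, $F(x,p)=F(\rho(p)\cdot x,p_0)$, and uniqueness uses $\rho(p_0)\in H$. Lemma 2.1 replaces these four computations with $\rho$ by one. The element $\rho(g\cdot p_0)\,g$ is itself familiar from induced representations, as the $H$-component of $g$ relative to a section (see Cohen et al., 2018).

**The slice argument (folklore).** Each $G$-orbit meets $X\times\{p_0\}$ in exactly one $H$-orbit. This gives the orbit bijection as quickly as our proof of (d). To reach (a)–(c), one then descends functions to one quotient, transfers them to the other, lifts them, and identifies the result with $f_H\circ T$. We share with this argument the observation that the translates of the slice cover $X\times M$, but we use neither quotient for (a)–(c).

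## Appendix B: Mathematical Preliminaries

A *monoid* is a set $G$ with an associative product and an identity $e$. It is a *group* when all its elements are invertible. An *action* on a set $Z$ satisfies $e\cdot z=z$ and $g\cdot(k\cdot z)=gk\cdot z$. The diagonal action on a product is $g\cdot(x,p)=(g\cdot x,g\cdot p)$. A function $f$ on $Z$ is *invariant* when $f(g\cdot z)=f(z)$ for all $g$ and $z$. The stabilizer $\mathrm{Stab}_G(z)$ consists of the elements that fix $z$.

When $G$ is a group, each element acts bijectively, and the *orbits* $G\cdot z$ form a partition $Z/G$ of $Z$. The action is *transitive* when there is a single orbit. An invariant $f$ is constant on orbits, so it induces $\tilde f(G\cdot z):=f(z)$. It *separates orbits* when $\tilde f$ is injective. Manifolds and Lie groups, which appear only in Section 3, are Hausdorff and second countable.

## Appendix C: An Action without Inverses

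Let $G=(\mathbb N^2,+)$, with $0\in\mathbb N$, act on quarter-plane images $X=\mathbb R^{\mathbb N\times\mathbb N}$ by cropping. The element $(i,j)$ deletes the first $i$ rows and the first $j$ columns. Let it act on the checkerboard color $M=\mathbb Z/2$ by adding $i+j$, and take $p_0=0$.

Cropping is surjective, $G\cdot p_0=M$, and the choice $\rho(0)=(0,0)$, $\rho(1)=(1,0)$ is a canonicalization map. Corollary 2.1 therefore applies, with $H=\{(i,j)\mid i+j\text{ even}\}$. The constructions of Appendix A are unavailable:

1. **No inverses.** A nontrivial crop is not injective, so $g^{-1}\cdot y$ is undefined.
2. **No partition into orbits.** A nonzero image supported at the corner can be cropped to the zero image, but not conversely. Distinct orbits thus overlap.
3. **No cocycle, for any $\rho$.** Suppose that $\rho(g\cdot p)+g\in H+\rho(p)$ for all $g$ and $p$. Taking $g=(1,0)$ and $g=(0,1)$ gives $\rho(p+1)\ge\rho(p)$ in each coordinate, for both values of $p$. Hence $\rho(0)=\rho(1)$, which is impossible because their coordinate sums have different parity.
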